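# Trading Subgraphs for Depth in Equivariant Subgraph Aggregation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph networks run message passing on a bag of perturbed copies of a graph and let the copies exchange information. Larger bags are known to separate more graphs. We ask how much depth they save on graphs that a small bag already separates. We study DSS-WL, the refinement test behind Equivariant Subgraph Aggregation Networks with message-passing encoders. For large $n$ and every $k\le cn/\log n$, with $c>0$ a constant, we construct two graphs with at most $n$ nodes that are separated by deleting one node, but on which marking or deleting $k$ nodes in all possible ways still requires $\Omega(n^2/(k^2\log^2 n)+n/\log n)$ rounds. Conversely, suppose that every round includes a global readout within each subgraph, or that both graphs have a node adjacent to all others. Then $k$ marks reproduce every separation achieved by one mark within $O(n^2\log(2k)/k^2+n)$ rounds. Under either assumption, the worst-case depth in this range of $k$ is therefore $n^2/k^2+n$, up to logarithmic factors.

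## 1 Introduction

Equivariant Subgraph Aggregation Networks (ESAN), introduced by Bevilacqua et al. (2022), replace a graph by a bag of its subgraphs. In the DSS-GNN architecture, each layer passes messages inside every subgraph and pools the features of every node across the bag. Its combinatorial counterpart is the DSS-WL test. Deleting a single node or edge already makes this test stronger than the Weisfeiler–Leman test (1-WL).

These guarantees allow as many layers as the test needs. The convergence bound of Bevilacqua et al. is the total number of nodes in the bag. It is $n^2$ for node deletion and grows with the bag. One would expect the opposite behavior on a fixed pair of graphs. A subgraph with $k$ marked nodes can guess intermediate results and check them in parallel. This leads to our question: **how many layers can a larger bag save?**

**Our approach.** We consider pairs of graphs that one deletion separates, and measure how long the test needs when it is given $k$ marks. For the lower bound, we build a computation with roughly $n/k$ stages. The stages reuse a common pool of long paths, and pooling across the bag erases the work done on those paths. Each stage then takes roughly $n/k$ rounds, wherever the marks are placed. For the upper bound, we show that marks have two separate uses, each saving a factor of roughly $k$. Some anticipate the next refinements of the shared coloring. Others retain work done in earlier subgraphs.

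**Main contributions.** We prove:

1. a depth lower bound for all policies that build their subgraphs from $k$ root nodes by shallow message passing, for $k\le cn/\log n$;
2. a speed-up theorem for $k$ marks, assuming a global readout or a universal node, which matches the lower bound up to logarithmic factors;
3. the corresponding bounds on the number of DSS-GNN layers, for message-passing encoders and graphs with a universal node.

## 2 Subgraph aggregation with many marks

**Setup and overview.** Graphs are finite, simple and undirected, and may have node labels. A node is *universal* if it is adjacent to all other nodes. Logarithms are to base 2, and $\{\!\{\cdot\}\!\}$ denotes a multiset. A policy $\pi$ maps a graph $G=(V,E)$ to a bag $\pi(G)$ of subgraphs. Each subgraph has node set $V$ and may carry extra labels. As in ESAN, deleting a node means deleting its edges.

### 2.1 Refinement tests

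In DSS-WL, the initial color $c^0_{v,S}$ is the label of $v$ in the subgraph $S$. The update is

$$c^{t+1}_{v,S}=\mathrm{HASH}\big(c^t_{v,S},\,N^t_{v,S},\,C^t_v,\,M^t_v\big),$$

where HASH is injective and

$$N^t_{v,S}=\{\!\{c^t_{w,S}:w\sim_S v\}\!\},\qquad C^t_v=\{\!\{c^t_{v,S'}:S'\in\pi(G)\}\!\},\qquad M^t_v=\{\!\{C^t_w:w\sim_G v\}\!\}.$$

We call $C^t_v$ the *shared color* of $v$. The *histogram* of $S$ is $H^t_S=\{\!\{c^t_{v,S}:v\in V\}\!\}$. Two graphs are *separated at round $t$* if their multisets $\{\!\{H^t_S:S\in\pi(G)\}\!\}$ differ. Rounds are counted like layers, with no early stopping rule.

We also use **DSS-WL⁺**, which passes $H^t_S$ to HASH as a fifth argument. It models base encoders with a global readout in every layer.

Throughout, a DSS-GNN has message-passing base encoders, and its information-sharing component uses the adjacency matrix of $G$. By induction, its node features after $t$ layers are functions of $c^t$. Conversely, $10t$ layers of sufficient width simulate $t$ rounds of DSS-WL, provided that the graphs have bounded size, the labels come from a finite set, and every edge survives in some subgraph (Bevilacqua et al., 2022, Appendix D).

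### 2.2 Rooted selection policies

The **$k$-marking policy** $\mathrm{NM}_k$ has one copy of $G$ for each $u\in V^k$. In that copy, $v$ has the extra label $\{j:u_j=v\}$. We write $\chi^t(u,v)$ for the colors of DSS-WL⁺ with this policy.

**Definition 1 (Rooted policies).** A policy is *$k$-rooted with delay $\delta$* if, up to a constant multiplicity, its bag has one subgraph $S_u$ for each selected tuple $u\in V^k$, and:

- whether $u$ is selected can be read from $\chi^\delta(u,v)$, for any $v$;
- the label of $v$ in $S_u$ is a function of $\chi^\delta(u,v)$;
- whether $S_u$ keeps an edge $vw$ is a function of $\chi^\delta(u,v)$ and $\chi^\delta(u,w)$.

The same functions are used for all graphs.

Node deletion (ND) is 1-rooted with delay 0. Edge deletion (ED) is 2-rooted with delay 2. The ego-network policies EGO and EGO+ of radius $d$ are 1-rooted with delay $d$. Deleting $k$ nodes is $k$-rooted, and deleting $k$ edges is $2k$-rooted, both with delay at most 2. The definition also covers policies in which a $\delta$-layer message-passing network, run on the marked graph, chooses the edges to keep.

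**Lemma 1 (Reduction to marking).**

(a) If DSS-WL or DSS-WL⁺ separates two graphs at round $t$ using a $k$-rooted policy with delay $\delta$, then DSS-WL⁺ with $\mathrm{NM}_k$ separates them at round $t+\delta$.

(b) If both graphs have a universal node and DSS-WL⁺ with $\mathrm{NM}_k$ separates them at round $t$, then DSS-WL with $\mathrm{NM}_k$ separates them at round $2t$.

The proof is in Appendix A.

### 2.3 Related work

**Subgraph networks.** Cotta et al. (2021), Papp and Wattenhofer (2022) and Qian et al. (2022) study networks that delete or mark several nodes. Frasca et al. (2022) bound node-based subgraph networks by 3-WL, and Zhang et al. (2023) classify them. These results concern which graphs can be separated. We know of no published trade-off between the number of marks and the number of rounds of DSS-WL.

**Iteration numbers.** 1-WL can need $n-1$ rounds (Kiefer and McKay, 2020). For the folklore test $d$-FWL, Fürer (2001) proved a linear lower bound, which Grohe, Lichter, Neuen and Schweitzer (2023) raised to $\Omega(n^{d/2})$. Döring and Neuen (2026) proved an $O(n^{d-1})$ upper bound for $d\ge2$, and a matching lower bound appears in arXiv:2612.37711.

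Closest to our question are the trade-offs between WL dimension and rounds of Berkholz and Nordström (2016), Grohe, Lichter and Neuen (2023), and de Rezende et al. (2025). Bounds of that kind cannot give a superlinear lower bound here. A pair separated by node deletion is separated by 3-WL, equivalently 2-FWL, and hence by that test in $O(n)$ rounds.

**Borrowed tools.** We encode parity equations as graphs following Cai, Fürer and Immerman (1992). Reusing gadgets to compress a long computation goes back to Razborov (2016) and is central to Grohe, Lichter, Neuen and Schweitzer (2023). Our valves play the role of the one-way switches in Grohe (1999). We also use depth-robust graphs (Erdős, Graham and Szemerédi, 1975), set systems with small intersections (Nisan and Wigderson, 1994), and the smaller-half argument of Hopcroft (1971).

## 3 Theoretical analysis

We state the lower bound, then the speed-up theorem, and then their consequences for network design.

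### 3.1 A lower bound for large bags

**Theorem 1 (Depth lower bound for $k$ roots).** There is a constant $c>0$ with the following property. For all sufficiently large $n$ and all $1\le k\le cn/\log n$, there are unlabeled graphs $G^0,G^1$ of equal order at most $n$, each with a universal node, such that:

1. DSS-WL separates them with each of the policies ND, ED and $\mathrm{NM}_1$.
2. With any $k$-rooted policy of delay $\delta$, neither DSS-WL nor DSS-WL⁺ separates them before round
$$c\left(\frac{n^2}{k^2\log^2 n}+\frac{n}{\log n}\right)-\delta .$$

The graphs have diameter two, so the bound does not come from long distances.

The construction passes one bit through a sequence of stages. Each stage has a *key*, and works in a subgraph where a node of that key is marked or deleted. Before it can pass on its bit, it must propagate colors along several long *lines*. Symmetries prevent this progress from entering the shared coloring, so later stages can reuse the lines.

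Extra marks offer three shortcuts, and the construction blocks each one:

- Marks could guess the input bit and start the stage early. We make the stage depend on many more than $k$ copies of that bit.
- Marks on other keys could prepare the lines in advance. We give different stages nearly disjoint sets of lines.
- Marks could start different parts of a stage in parallel. We order its lines by a directed graph that retains a long path after many deletions.

The proof is in Appendix B.

### 3.2 A matching speed-up

**Theorem 2 (Speed-up with $k$ marks).** Fix $\ell\ge1$. Suppose that DSS-WL or DSS-WL⁺, with an $\ell$-rooted policy of any delay, separates two graphs with at most $n$ nodes. For every $k\ge\ell$, DSS-WL⁺ with $\mathrm{NM}_k$ separates them within

$$O_\ell\!\left(\frac{n^2\log(2k)}{k^2}+n\right)$$

rounds. If both graphs have a universal node, the same bound holds for DSS-WL with $\mathrm{NM}_k$.

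The shared coloring is refined at most $2n$ times, and a subgraph may need $n$ rounds to react to each refinement. We use half of the marks to guess the nodes that will next leave their shared color classes. This groups the refinements into roughly $n/k$ epochs. The other half retain roots from earlier epochs, so that $\Theta_\ell(k)$ consecutive epochs spend only $O(n)$ rounds reacting in total. The proof is in Appendix C.

### 3.3 Consequences for design choices

Let $D(n,k)$ be the least $t$ with the following property: DSS-WL⁺ with $\mathrm{NM}_k$ separates, by round $t$, every pair of graphs with at most $n$ nodes that DSS-WL with ND separates.

**Corollary 1 (The trade-off).** For sufficiently large $n$ and $1\le k\le cn/\log n$,

$$\Omega\!\left(\frac{n^2}{k^2\log^2n}+\frac n{\log n}\right)\ \le\ D(n,k)\ \le\ O\!\left(\frac{n^2\log(2k)}{k^2}+n\right).$$

On unlabeled graphs with a universal node, the same bounds hold for DSS-WL with $\mathrm{NM}_k$. On these graphs they also hold for the worst-case number of layers that a DSS-GNN with $\mathrm{NM}_k$ and unrestricted width needs to separate such a pair.

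This follows from Theorems 1 and 2 and the two simulations in Section 2.1.

**Number of marks.** Guaranteeing depth $n^{2-\varepsilon}$, for fixed $0<\varepsilon\le1$, requires $k=\Omega(n^{\varepsilon/2}/\log n)$. The full bag then has $n^k$ members. Beyond $k=\sqrt n$, and up to $cn/\log n$, further marks improve the worst-case depth by logarithmic factors only.

**Base encoder.** As noted in Section 2.3, 3-WL separates all the pairs of Theorem 1 in $O(n)$ rounds, with polynomially many features. To offer the same guarantee with message-passing encoders, a rooted policy of constant delay needs $\Omega(\sqrt n/\log n)$ roots.

## 4 Conclusion

With a global readout or a universal node, and for $k\le cn/\log n$, the worst-case depth at which $k$ marks match node deletion is $n^2/k^2+n$, up to logarithmic factors. The results concern message-passing encoders and rooted policies, and do not bound width. Three questions remain: (1) What are the correct logarithmic factors? (2) Does Theorem 2 hold for DSS-WL on all graphs, without a global readout? (3) What is the trade-off for higher-order base encoders?

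## A Proofs for Section 2

*Proof of Lemma 1.* (a) We show by induction that $c^t_{v,S_u}$ is a function of $\chi^{t+\delta}(u,v)$. The case $t=0$ is part of Definition 1.

For the step, the colors $\chi^{t+\delta}$ determine $c^t$, which tuples are selected, and which edges are kept. Each multiset in the update of $c^t$ is thus obtained from the corresponding multiset for $\chi^{t+\delta}$ by discarding some entries, applying a fixed function, and possibly dividing by the constant multiplicity. The same holds for the final multiset of histograms.

(b) Graphs of different orders are separated at round 0, so let both have order $n$. Let $c^t$ denote the colors of DSS-WL with $\mathrm{NM}_k$. Suppose inductively that $\chi^t$ is a function of $c^{2t}$.

The first four arguments in the update of $\chi^t$ are functions of $c^{2t+1}$. The color $c^{2t+1}$ also shows whether a node has degree $n-1$. If it does, this color determines the histogram of $\chi^t$ in its subgraph. Every node is universal or adjacent to a universal node, so $\chi^{t+1}$ is a function of $c^{2t+2}$. ∎

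## B Proofs for Section 3.1

### B.1 Preliminaries

**Graphs from equations.** For $\varepsilon\in\{0,1\}$, let $\Phi^\varepsilon$ be a system of linear equations over $\mathbb F_2$. One designated equation has constant term $\varepsilon$. All other equations are homogeneous and do not depend on $\varepsilon$.

The *core sites* are the variables and the equations. The *scope* $X_s$ of a variable $s$ is $\{s\}$, and the scope of an equation is its set of variables. Form a site graph as follows.

- Join each equation to its variables.
- Give each core site a *hub* adjacent to it, and join the hubs in a path.
- Attach two leaves to the first hub and one leaf to every other hub.
- Add an *apex* adjacent to all other sites.

Hubs, leaves and the apex have empty scope. An equation shares at most one variable with each adjacent site.

Let $F^\varepsilon_s$ be the set of assignments $X_s\to\mathbb F_2$, restricted to those satisfying $s$ in $\Phi^\varepsilon$ when $s$ is an equation. The graph $G^\varepsilon$ has a node $(s,\xi)$ for every $\xi\in F^\varepsilon_s$. We say that this node lies *over* $s$. Two nodes are adjacent if their sites are adjacent and their assignments agree on common variables. The node over the apex is universal.

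For $\alpha\in F^1_s$, the *shift*

$$v=(s,\xi)\ \longmapsto\ v+\alpha=(s,\xi+\alpha)$$

is a bijection from the nodes over $s$ in $G^0$ to those in $G^1$. Shifts at two sites preserve adjacency and non-adjacency if they agree on common variables.

**Plans.** Fix partial assignments $\rho_0\subseteq\rho_1\subseteq\dots\subseteq\rho_{T-1}$. They describe what the shared coloring is allowed to know at each time.

**Definition 2 (Plans).** Let $R$ be a $k$-tuple of sites and let $t<T$. A *plan of length $t$ for $R$* consists of a total assignment $\varphi$ and sets of *hidden* variables $U_0\supseteq\dots\supseteq U_t$, such that:

- **(P1)** $U_0$ misses the scopes of $R$, each $U_\tau$ misses the domain of $\rho_\tau$, and $\varphi$ extends $\rho_t$.
- **(P2)** Every equation of $\Phi^1$ violated by $\varphi$ has a variable in $U_t$.
- **(P3)** For $\tau<t$, an equation with exactly one variable in $U_\tau$ has none in $U_{\tau+1}$.

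An assignment $\alpha\in F^1_s$ *fits* the plan if it agrees with $\varphi$ on $X_s\setminus U_t$.

Truncating a plan gives a shorter plan, and an assignment that fits continues to fit.

**Lemma 2 (Plans delay separation).** Suppose that for every $t<T$, every $k$-tuple $R$ of sites, every site $s$, and every $\alpha\in F^1_s$ consistent with $\rho_t$, there is a plan of length $t$ for $R$ that $\alpha$ fits. Then DSS-WL⁺ with $\mathrm{NM}_k$ does not separate $G^0$ and $G^1$ before round $T$.

*Proof.* By (P1) and (P2), the assignment $\varphi$ of a plan satisfies the equations in $R$. It therefore defines a bijection $u\mapsto u+\varphi$ between the tuples over $R$ in the two graphs. We prove two statements for every $t<T$.

- **(A$_t$)** If $\alpha\in F^1_s$ fits a plan of length $t$ for $R$, then $\chi^t(u,v)=\chi^t(u+\varphi,v+\alpha)$ for all $u$ over $R$ and $v$ over $s$ in $G^0$.
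- **(B$_t$)** If $\alpha\in F^1_s$ is consistent with $\rho_t$, then $C^t_v=C^t_{v+\alpha}$ for all $v$ over $s$ in $G^0$.

Statement (A$_t$) implies (B$_t$): for each $R$, use the plan supplied by the hypothesis.

It also implies that $u$ and $u+\varphi$ have equal histograms at round $t$. Indeed, every site has an assignment that fits. Take the restriction of $\varphi$, and if it violates the site, flip a hidden variable provided by (P2). Plans exist for every $R$, by the hypothesis applied to the apex. So (A$_t$) implies that the graphs are not separated at round $t$.

*(Base case.)* The color $\chi^0(u,v)$ records which entries of $u$ equal $v$. If $s$ occurs in $R$, then $\alpha=\varphi$ on $X_s$ by (P1), so these equalities are preserved. Otherwise there are none.

*(Inductive step.)* Let $\alpha$ fit a plan of length $t+1$, and apply (A$_t$) to its truncation. The previous colors and the histograms agree. By (P1), $\alpha$ is consistent with $\rho_t$, so the shared colors agree by (B$_t$).

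It remains to match the neighbors of $v$. Let $s'$ be adjacent to $s$. Define $\alpha'$ on $X_{s'}$ by using $\alpha$ on $X_s\cap X_{s'}$ and $\varphi$ elsewhere. If $s'$ is an equation, there are two cases.

- It has at least two variables in $U_t$. One of them lies outside $X_s$, and we flip it if needed to satisfy $s'$.
- It has at most one variable in $U_t$. By (P3), it has none in $U_{t+1}$. Then $\alpha'=\varphi$ on $X_{s'}$, and this satisfies $s'$ by (P2).

In all cases $\alpha'\in F^1_{s'}$ agrees with $\alpha$ on common variables and fits the truncated plan. Its shift maps the neighbors of $v$ over $s'$ bijectively to those of $v+\alpha$. It preserves their colors by (A$_t$) and their shared colors by (B$_t$). All five arguments of HASH therefore agree. ∎

### B.2 The construction

We use the following result on depth-robust graphs.

**Fact (Erdős, Graham and Szemerédi, 1975; see also Alwen et al., 2018).** There is a constant $\gamma\in(0,1)$ such that, for every sufficiently large power of two $K$, there is a directed acyclic graph $\Delta$ on $[K]=\{1,\dots,K\}$ with $O(K\log K)$ arcs and the following property. After any set of at most $\gamma K$ vertices is deleted, a directed path with at least $\gamma K$ vertices remains.

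Number the vertices of $\Delta$ in topological order. Fix positive integers $N,L,Q$.

**Lines.** There are $KQ$ lines, indexed by $[K]\times[Q]$. Each has its own variables $z_0,\dots,z_L$ and equations $z_{m-1}=z_m$ for $m\in[L]$. Its *head* is $z_0$ and its *tail* is $z_L$. For each stage $i\in\{0,\dots,N-1\}$ and each $j\in[K]$, choose a line $\Lambda(i,j)\in\{j\}\times[Q]$. We assume that any two stages share at most $\lambda$ lines, where

$$(k+1)(\lambda+6)\le\gamma K. \tag{1}$$

**Valves.** A valve with *input* $p$, *guard* $q$ and *output* $o$ has two new *inner* variables $\omega,\omega'$ and three equations

$$\omega=p+q,\qquad \omega'=\omega+p,\qquad o=\omega+\omega'.$$

They imply $o=p$. If both inner variables and at least one of $p,q$ are hidden, each of the three equations has at least two hidden variables. We then call the valve *closed*.

**Stages.** Start with variables $x_0,\dots,x_N$ and the equations $x_0=0$ and $x_N=\varepsilon$. Stage $i$ has new variables $a_i,b_i,c_i$ and the *key equation*

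$$a_i+b_i+c_i=0.$$

A *corridor* of stage $i$, with source $x$ and guards $q_1,\dots,q_d$ ($d\ge0$), has new variables $y_0,\dots,y_d$. It consists of the *entry equation* $y_0=x+a_i$ and, for each $m\in[d]$, a valve with input $y_{m-1}$, guard $q_m$ and output $y_m$. Its *end* is $y_d$.

For each $j\in[K]$, stage $i$ contains:

1. a *repeater*, with new variables $x_{i,j},r,r'$ and equations $x_i=r+r'$ and $x_{i,j}=r+r'$;
2. *corridor $j$*, whose source is $x_{i,j}$ and whose guards are the tails of the lines $\Lambda(i,j')$, for the arcs $j'\to j$ of $\Delta$;
3. *start valve $j$*, whose input is $b_i$, whose guard is the end of corridor $j$, and whose output is the head of $\Lambda(i,j)$.

Finally, stage $i$ has a *main corridor*. Its source is $x_i$, and its guards are the tails of $\Lambda(i,1),\dots,\Lambda(i,K)$, in this order. Its end $y_K$ occurs in the *exit equation* $x_{i+1}=y_K+a_i$.

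This defines $\Phi^\varepsilon$. Every equation has at most three variables, so each graph $G^\varepsilon$ has

$$O(NK\log K+KQL) \tag{2}$$

nodes.

We call $x_i$ and the $x_{i,j}$ the variables of *level $i$*. Every site contains at most one level variable. A variable that is neither a level variable nor a line variable is *private* to its stage.

**Lemma 3 (Symmetry).** Let $\xi\in F^0_s$ vanish on the level variables in $X_s$. Then $\xi$ extends to a solution of $\Phi^0$ that vanishes on all level variables.

*Proof.* Give every non-level variable a type.

- Type 1 consists of the $a_i$, the corridor variables $y_m$, and the repeater variables $r,r'$.
- Type 2 consists of the $b_i$ and the line variables.
- Type 3 consists of the $c_i$ and the inner variables $\omega$.

In addition, each $\omega'$ receives the type of its valve's guard.

Ignoring level variables, every equation has no variables, two variables of the same type, or one variable of each type. Choose bits with $\beta_1+\beta_2+\beta_3=0$. Assign $\beta_j$ to the variables of type $j$, and 0 to the level variables. This solves $\Phi^0$. On each site, the four choices of $(\beta_1,\beta_2,\beta_3)$ give every assignment allowed in the statement. ∎

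### B.3 One deletion suffices

**Lemma 4.** DSS-WL separates $G^0$ and $G^1$ with each of ND, ED and $\mathrm{NM}_1$.

*Proof.* Run the test on both bags until the joint partition of all pairs $(v,S)$ is stable. Write $c$ and $C$ for the resulting colors and shared colors. By stability, $c_{v,S}$ determines $N_{v,S}$, $C_v$ and $M_v$. In particular, $C_v$ determines $M_v$, so $C$ refines the 1-WL coloring of $G^0\sqcup G^1$.

1-WL recognizes the apex as the universal node and the leaves as the nodes of degree two. It then recognizes the hubs, the first hub, and each subsequent hub. Thus $C$, and hence $c$, determines the site of every node over a core site.

Call a variable $x$ *settled* if, for nodes in either graph, $C_{(x,\eta)}=C_{(x,\eta')}$ implies $\eta=\eta'$. The variable $x_0$ is settled, since only $(x_0,0)$ has a neighbor over the equation $x_0=0$.

*Claim.* Let $E_0,E_1,\dots$ be distinct equations of the system, each with at least two variables, where $E_0$ has three. Suppose that each equation after $E_0$ has at most one variable that is neither settled nor present in an earlier equation. If these equations imply $x'=x$ and $x$ is settled, then $x'$ is settled.

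To prove the claim, suppose that $(x',\eta)$ and $(x',\eta')$ have equal shared colors. In the graph of the first node, pick a node $e$ over $E_0$. According to the policy, let $S$ be obtained by marking $e$, deleting $e$, or deleting an edge between $e$ and a variable node. The bag of the second node's graph contains a subgraph $S'$ with

$$c_{(x',\eta),S}=c_{(x',\eta'),S'}. \tag{3}$$

Call a variable *split* if its two nodes have different colors in $S$. Settled variables are split. So are the variables of $E_0$:

- With marking, exactly one node of each variable is adjacent to the mark.
- With ND, exactly one node of each variable has lost a neighbor over $E_0$.
- With ED, this holds for the variable on the deleted edge. Also, $e$ is the only node over $E_0$ of reduced degree, which splits the other two variables.

Now take a later equation in which every variable except possibly $z$ is split. If the two nodes of $z$ had equal colors, they would have equally colored neighbors over this equation. Those two assignments would agree on every variable except $z$, which parity forbids. By induction, all variables of the listed equations are split.

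In $S$, the apex is adjacent to every other node except possibly $e$. Following paths from (3) and using stability, we see that the color of each such node also occurs in $S'$. Each split variable $z$ therefore has a unique bit $\sigma(z)$ with

$$c_{(z,\zeta),S}=c_{(z,\zeta+\sigma(z)),S'}\qquad(\zeta=0,1).$$

For a listed equation $E$, take a node $(E,\xi)\ne e$ in $S$ and a node $(E,\xi')$ of the same color in $S'$. Comparing their neighbors gives $\xi'=\xi+\sigma$ on $X_E$. Since $E$ is homogeneous, $\sigma$ satisfies it. Hence $\sigma(x')=\sigma(x)=0$, and (3) gives $\eta'=\eta$. This proves the claim.

Suppose that $x_i$ is settled. Applying the claim to each repeater settles every $x_{i,j}$. Apply it again, starting with the key equation of stage $i$. For $j=1,\dots,K$, list the equations of corridor $j$, start valve $j$ and line $\Lambda(i,j)$. Then list the main corridor and the exit equation. This order meets the hypothesis, and the equations imply $x_{i+1}=x_i$. By induction, $x_N$ is settled.

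If the graphs were not separated, the node $(x_N,0)$ of $G^0$ would have the same shared color as some node of $G^1$. That node would have to be $(x_N,0)$. But the first has a neighbor over the designated equation and the second does not, a contradiction. ∎

### B.4 Many marks remain slow

Put $T_0=\lceil\gamma K\rceil L$ and $T=NT_0$. For $t<T$, let $\rho_t$ assign 1 to $x_N$ and 0 to every variable of level at most $\lfloor t/T_0\rfloor$.

**Lemma 5.** These partial assignments satisfy the hypothesis of Lemma 2.

*Proof.* Fix $t,R,s,\alpha$ as in that hypothesis. Let $X$ be the union of $X_s$ and the scopes of $R$. We construct a plan that hides no variable of $X$.

*(Choosing a stage.)* If $\alpha$ assigns 0 to a variable of level $h>\lfloor t/T_0\rfloor$, put $i=h$. Otherwise put $i=\lfloor t/T_0\rfloor$. In both cases $i<N$ and $t<(i+1)T_0$. Assigning 0 to the levels at most $i$ and 1 to the higher levels agrees with both $\alpha$ and $\rho_t$.

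*(Choosing a path.)* Call a stage *touched* if one of its private variables lies in $X$. Each site touches at most one stage, so at most $k+1$ stages are touched.

A variable is *attached to $j\in[K]$* if it is any of the following:

- a variable of the line $\Lambda(i,j)$;
- $x_{i,j}$ or a private variable of its repeater;
- a variable $y_m$ or an inner variable of corridor $j$ in stage $i$;
- an inner variable of start valve $j$ in stage $i$;
- an inner variable of a valve in stage $i$ guarded by the tail of $\Lambda(i,j)$.

Each variable is attached to at most two indices. Call $j$ *bad* if a variable attached to it lies in $X$, or if a touched stage other than $i$ uses $\Lambda(i,j)$. Since $|X|\le3(k+1)$, at most $(k+1)(\lambda+6)$ indices are bad. By (1), $\Delta$ has a path $j_1\to\dots\to j_d$ with $d\ge\gamma K$ that avoids them.

Define a sequence of variables $\theta_1,\theta_2,\dots$, called the *thread*. It begins with all the variables $y_0,y_1,\dots$ of corridor $j_1$ in stage $i$, followed by the line $\Lambda(i,j_1)$ from head to tail. For $m=2,\dots,d$, it continues with:

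1. the $y$-variables of corridor $j_m$, from the output of the valve guarded by the tail of $\Lambda(i,j_{m-1})$ to the end;
2. the line $\Lambda(i,j_m)$, from head to tail.

The thread has more than $T_0$ variables. Consecutive variables either form a line equation, or the later one is the output of a valve of stage $i$ whose input or guard is the earlier one.

*(The assignment.)* Give the level variables the values chosen above. In every stage $h>i$, set $a_h=c_h=1$ and set $r=1$ in each repeater. In the main corridor of stage $i$, set $y_m=1$ for $m\ge j_d$, and set $\omega=1$ in the valves numbered $m>j_d$. Set all other variables to 0, and call the result $\varphi$.

All lines have value 0, as do all variables in stages before $i$. In later stages, $a_h=1$ cancels the source of every corridor and supplies the value 1 at the exit. In stage $i$, the main corridor changes from 0 to 1 at valve $j_d$. Hence $\varphi$ violates exactly one equation of $\Phi^1$, namely the third equation of that valve.

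*(The hidden sets.)* For $\tau\le t$, let $U_\tau$ consist of:

- (a) all private variables of the untouched stages other than $i$;
- (b) if $\tau<iT_0$, the whole thread, together with $x_{i,j_1}$ and the two private variables of its repeater;
- (c) if $\tau\ge iT_0$, the thread variables $\theta_m$ with $m>\tau-iT_0+1$;
- (d) the inner variables of every valve whose input or guard is hidden by (a)–(c).

These sets decrease with $\tau$. Touched stages other than $i$ use no line of the thread, so (d) hides nothing in them. Thus every hidden variable outside (a) is attached to one of $j_1,\dots,j_d$, and $U_0\cap X=\varnothing$. The only level variable ever hidden is $x_{i,j_1}$, and it is hidden only before level $i$ enters the domain of $\rho_\tau$. This proves (P1).

Since $t<(i+1)T_0$, the last thread variable lies in $U_t$. It guards the valve containing the violated equation, so that valve is closed. This proves (P2).

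For (P3), we check each kind of equation.

- The equations on $x_0$ alone and on $x_N$ alone have no hidden variables.
- A key, repeater, entry or exit equation has either no hidden variables or at least two. In particular, $x_{i,j_1}$, the private variables of its repeater and $\theta_1$ cease to be hidden simultaneously.
- If a line equation has exactly one hidden variable, this is the first hidden variable of the thread, and $\tau\ge iT_0$. It is not in $U_{\tau+1}$.
- A closed valve has at least two hidden variables in each equation. In any other valve, only the output can be hidden. Suppose that it is. All valves of the stages in (a) are closed, and the other touched stages have no hidden outputs, so the valve belongs to stage $i$. Its output is a thread variable whose predecessor is its input or guard. That predecessor is not hidden, so the output is not in $U_{\tau+1}$.

We have obtained a plan.

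*(Fitting $\alpha$.)* No variable of $X_s$ is hidden, so $\varphi|_{X_s}\in F^1_s$ by (P2). Hence $\alpha+\varphi|_{X_s}$ lies in $F^0_s$ and vanishes on level variables. Extend it by Lemma 3 to a solution $\psi$ of $\Phi^0$. Replacing $\varphi$ by $\varphi+\psi$ changes neither the level variables nor the set of violated equations. The result is a plan that $\alpha$ fits. ∎

### B.5 Proof of Theorem 1

Part 1 is Lemma 4. By Lemmas 1(a), 2 and 5, no $k$-rooted policy with delay $\delta$ separates the graphs before round $T-\delta$, where $T\ge\gamma NKL$. We give two choices of parameters.

*(Many stages.)* Suppose that $k^2\le c_1n/\log n$, for a small constant $c_1>0$. Put $\lambda=\lceil\log n\rceil$. Let $K$ be the least power of two that is at least $7(k+1)\lambda/\gamma$, and put $Q=\lceil4eK/\lambda\rceil$. Then (1) holds, $K=\Theta(k\log n)$ and $Q=\Theta(k)$. By (2), we can choose positive integers

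$$N=\Theta\!\left(\frac{n}{K\log K}\right),\qquad L=\Theta\!\left(\frac{n}{KQ}\right)$$

so that the graphs have at most $n$ nodes.

Choose each $\Lambda(i,j)$ independently and uniformly from $\{j\}\times[Q]$. Two given stages share at least $\lambda$ lines with probability at most

$$\binom K\lambda Q^{-\lambda}\le\left(\frac{eK}{\lambda Q}\right)^\lambda\le4^{-\lambda}\le n^{-2}.$$

There are fewer than $n^2$ pairs of stages, so a suitable choice exists. It gives

$$T=\Omega\!\left(\frac{n^2}{KQ\log K}\right)=\Omega\!\left(\frac{n^2}{k^2\log^2n}\right).$$

*(One stage.)* Take $N=L=Q=1$ and $\lambda=0$. By (2), we can take $K=\Theta(n/\log n)$. Condition (1) holds for all $k\le cn/\log n$ if $c$ is small enough. This gives $T=\Omega(n/\log n)$.

When both choices are available, use the one with larger $T$. When the first is unavailable, $n^2/(k^2\log^2n)=O(n/\log n)$, so the second suffices. Decreasing $c$ if necessary completes the proof. ∎

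## C Proofs for Section 3.2

### C.1 Preliminaries

By Lemma 1(a), we may assume that DSS-WL⁺ with $\mathrm{NM}_\ell$ separates the two graphs. By Lemma 1(b), it suffices to prove the bound for DSS-WL⁺. We may also assume that both graphs have exactly $n$ nodes. Let $V$ be the disjoint union of their node sets. The entries of any tuple, and a node paired with it, always belong to the same graph.

We first describe an idealized computation in which the subgraphs stabilize between exchanges. Let $f_0$ be the input labeling of $V$. Given $f_i$ and a tuple $u$ of any length, run 1-WL on the graph of $u$, starting from $f_i$ and the marks of $u$. The *full color* of a node is the sequence of its colors over all rounds. Let $e_i(u,v)$ consist of the full color of $v$ and the histogram of full colors in that graph. Put

$$f_{i+1}(v)=\big(f_i(v),\ \{\!\{e_i(u,v):u\text{ an }\ell\text{-tuple}\}\!\}\big).$$

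Write $\Pi_i(u)$ for the partition induced by $e_i(u,\cdot)$. It is the coarsest partition of that graph which is stable under 1-WL, refines $f_i$, and isolates the entries of $u$. Increasing $i$ or extending $u$ can only refine it.

Choose $I<2n$ such that $f_I$ and $f_{I+1}$ induce the same partition of $V$.

**Lemma 6.** The coloring $f_I$ takes disjoint sets of values on the two graphs.

*Proof.* We show by induction on the round that $e_I$ determines every color of DSS-WL⁺ with $\mathrm{NM}_\ell$. It determines the initial colors.

For the step, $e_I(u,v)$ determines the multiset of $e_I$-values over the neighbors of $v$, and also over all nodes. By induction, the shared color of $v$ is a function of $f_{I+1}(v)$, and hence of $f_I(v)$. So $e_I(u,v)$ also determines $C_v$ and $M_v$. This accounts for all five arguments of HASH.

The value $f_{I+1}(v)$ determines the multiset, over all $\ell$-tuples $u$, of the histograms of $e_I(u,\cdot)$. These multisets differ between the two graphs, because the test separates them. Finally, $f_I$ and $f_{I+1}$ have the same classes. ∎

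From now on, $\chi^t$ refers to $\mathrm{NM}_k$. For a $k$-tuple $z$, let $\mathcal P^t(z)$ be the partition induced by $\chi^t(z,\cdot)$. A quantity depending on $(z,v)$ is *known at time $t$* if it is a function of $\chi^t(z,v)$. The function must be the same on both graphs, but may depend on the pair of graphs. By Lemma 6, the graphs are separated once $f_I(v)$ is known.

The next lemma shows that a fine enough partition yields the colors themselves in two more rounds.

**Lemma 7 (From partitions to colors).** Suppose that $f_i$ is known at time $t$. Fix a set $J$ of positions, and let $z_J$ be the corresponding subtuple of $z$. On the tuples $z$ for which $\mathcal P^t(z)$ refines $\Pi_i(z_J)$, the value $e_i(z_J,v)$ is a function of $\chi^{t+2}(z,v)$.

*Proof.* Let $z,z'$ be two such tuples with $\chi^{t+2}(z,v)=\chi^{t+2}(z',v')$. Their histograms at rounds $t+1$ and $t$ agree. Consider the 1-WL runs defining $e_i(z_J,\cdot)$ and $e_i(z'_J,\cdot)$. We show by induction on $s$ that

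$$\chi^t(z,x)=\chi^t(z',x')$$

implies that $x$ and $x'$ have equal colors after $s$ rounds of these runs.

For $s=0$, this holds because $f_i$ and the marks are known. For the step, choose $x''$ with $\chi^{t+1}(z',x'')=\chi^{t+1}(z,x)$. By induction, $x$ and $x''$ have equal colors after $s+1$ rounds. The nodes $x''$ and $x'$ lie in one class of $\mathcal P^t(z')$, and thus in one class of $\Pi_i(z'_J)$. So they too have equal colors.

Hence $v$ and $v'$ have equal full colors. Equality of the histograms of $\chi^t$ gives equality of the histograms of full colors. ∎

### C.2 Grouping refinements into epochs

Put

$$m=\max\{1,\lfloor k/(2\ell)\rfloor\},\qquad w=k-m\ell.$$

For $i\le h$, choose a largest $f_h$-class inside each $f_i$-class. Let $W(i,h)$ be the set of nodes outside the chosen classes. It is a union of $f_h$-classes, and $f_i$ and $f_h$ induce the same partition on its complement.

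Divide the indices from $0$ to $I$ into consecutive *epochs*. An epoch starting at $i<I$ ends at the first $i'>i$ such that $|W(i,i')|>w$ or $i'=I$. The next epoch starts at $i'$. Thus

$$|W(i,h)|\le w\qquad\text{for }i\le h<i'. \tag{4}$$

**Lemma 8.** Put $s=w+1$. The number $B$ of epochs is at most $1+2n(2+\log s)/s$.

*Proof.* Consider the classes of size at least $s$ that occur at epoch boundaries. Under inclusion they form a forest with at most $2n/s$ leaves. Hence at most $2n/s$ epochs split some class into parts of which two have size at least $s$.

In every other epoch, except possibly the last, at least $s$ nodes move to a class that has fewer than $s$ nodes and at most half the size of their former class. Each of the $2n$ nodes does so at most $1+\log s$ times. ∎

### C.3 Proof of Theorem 2

Group the epochs into *blocks* of $m$ consecutive epochs; the last block may be shorter. Consider a block with boundaries $i_0<i_1<\cdots$, and suppose that $f_{i_0}$ is known.

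We define sets $Y_r$ of $r\ell$-tuples, which hold the retained roots. Let $Y_0$ contain the empty tuple in each graph, and put $\mu_0=1$. Given $Y_r$, put

$$\mu_{r+1}=\max\big\{|\Pi_{i_{r+1}}(y,u)|:\ y\in Y_r,\ u\text{ an }\ell\text{-tuple}\big\}.$$

Here $|\cdot|$ counts classes, and the maximum ranges over both graphs. Let $Y_{r+1}$ be the set of all tuples $(y,u)$ attaining it. Then $\mu_0\le\mu_1\le\dots\le n$.

For $y\in Y_r$, let $\Gamma_r(y)=\Pi_{i_r}(y)$ if $r\ge1$, and let it be the one-class partition if $r=0$. It has exactly $\mu_r$ classes.

We maintain the following invariant at a time $t_r$:

1. $f_{i_r}$ is known.
2. Whether $z$ begins with a member of $Y_r$ is known.
3. If $z$ begins with $y\in Y_r$, then $\mathcal P^{t_r}(z)$ refines $\Gamma_r(y)$.

It holds for $r=0$. If $Y_r$ has members in only one graph, item 2 shows that the graphs are already separated. So assume that it has members in both.

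Write $i=i_r$, $i'=i_{r+1}$ and $d=\mu_{r+1}-\mu_r$. Split a $k$-tuple as $z=(y,u,p)$, where $y$ has $r\ell$ entries and $u$ has $\ell$ entries. Since $r<m$, the tuple $p$ has at least $w$ entries. We use the following observation twice.

> **(∗)** Let $y\in Y_r$, $i\le h\le i'$ and $t\ge t_r$. If $\mathcal P^t(y,u,p)$ refines $f_h$, then $\mathcal P^{t+d}(y,u,p)$ refines $\Pi_h(y,u)$.

To see this, take the common refinement of $\Gamma_r(y)$, $f_h$ and the marks of $(y,u)$. It has at least $\mu_r$ classes. It is refined by $\Pi_h(y,u)$, which has at most $\mu_{r+1}$ classes. Starting from it, 1-WL therefore reaches $\Pi_h(y,u)$ within $d$ rounds. The partition $\mathcal P^t(y,u,p)$ refines this starting partition, and each round of DSS-WL⁺ refines at least as much as a round of 1-WL. This proves (∗).

*(Step 1: anticipate the epoch.)* For $i\le h<i'$, let $Z_h$ consist of the tuples $(y,u,p)$ such that $y\in Y_r$ and $p$ contains every node of $W(i,h)$ in that graph. By (4), $Z_h$ has members in both graphs.

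For $z\in Z_h$, the partition $\mathcal P^{t_r}(z)$ refines $f_i$ and isolates the nodes of $W(i,h)$ in its graph. It therefore refines $f_h$. By (∗), at time $t_r+d$ it refines $\Pi_h(y,u)$, and hence $\Pi_h(u)$. This holds for all these $h$ simultaneously.

*(Step 2: exchange information.)* Suppose that $f_h$ is known at a time $t\ge t_r+d$, where $i\le h<i'$. Since $W(i,h)$ is a union of $f_h$-classes, the histogram at time $t$ shows whether $p$ contains all its nodes in that graph. Thus membership in $Z_h$ is known at time $t+1$. By Lemma 7, $e_h(u,v)$ is a function of $\chi^{t+2}(z,v)$ on $Z_h$.

The shared color $C^{t+2}_v$ therefore determines

$$\{\!\{e_h(u,v):(y,u,p)\in Z_h\}\!\}.$$

Membership in $Z_h$ does not depend on $u$, so within each graph every $u$ occurs here with the same positive multiplicity. Rescaling to total size $n^\ell$ recovers the multiset in the definition of $f_{h+1}(v)$. Hence $f_{h+1}$ is known at time $t+3$.

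Repeating this argument, $f_{i'}$ is known at time $t_r+d+3(i'-i)$.

*(Step 3: retain a root.)* Apply (∗) with $h=i'$. After $d$ more rounds, the partition of every tuple $(y,u,p)$ with $y\in Y_r$ refines $\Pi_{i'}(y,u)$. By Lemma 7, two further rounds determine $|\Pi_{i'}(y,u)|$ for these tuples, and hence whether $(y,u)\in Y_{r+1}$. The invariant is restored at time

$$t_{r+1}=t_r+2(\mu_{r+1}-\mu_r)+3(i_{r+1}-i_r)+2.$$

The differences $\mu_{r+1}-\mu_r$ sum to at most $n$ in each block. Since $B\le I<2n$, the graphs are separated within

$$2n\lceil B/m\rceil+5I$$

rounds.

If $k\ge2\ell$, then $m\ge k/(4\ell)$ and $k/2\le w\le k$. Lemma 8 gives $B=O(1+n\log(2k)/k)$, and the total is $O_\ell(n^2\log(2k)/k^2+n)$. If $\ell\le k<2\ell$, then $B<2n$ gives $O(n^2)$ rounds, which is within the stated bound for fixed $\ell$. ∎
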